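\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{fullpage}
\usepackage{enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\rH}{\widetilde{H}}

\title{Necessary and Sufficient Conditions for Connectedness and Vanishing Homology of Solutions to Linear and Separable Systems over Finite Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The solutions $x \in \{0,1,\dots,d\}^n$ of a system $Ax \ge b$ form a graph whose edges are the changes of a single variable.
This graph is the $1$-skeleton of a natural cell complex, the solution complex.
Shigenobu and Kamiyama showed that if the graph is connected for every $b$, then $A$ avoids a certain sign pattern, and they proved the converse for some small dimensions.
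We give an exact condition for all dimensions and for homology of every degree.
First, we prove that the $k$th reduced homology group of the solution complex vanishes for every $b$ if and only if $A$ has no $r \times (r+k)$ submatrix, $r \ge 1$, in which every column contains both signs.
The case $k=0$ is the converse above in full generality.
Next, we extend the characterization to arbitrary separable inequalities over finite domains, with homology over a field.
For $k=0$, this decides which nonlinear separable systems, and which linear systems whose variables change in prescribed disjoint blocks, are connected for every right-hand side.
We also prove that connectedness for every right-hand side forces every nonempty solution complex to be contractible.
Finally, the condition on $A$ can be tested in polynomial time for each fixed $k$, and testing it is coNP-complete when $k$ is part of the input.
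\end{abstract}

\section{Introduction}

Let $A$ be a real $m \times n$ matrix, let $b$ be a real vector, and let $d$ be a positive integer.
The corresponding integer linear system asks for a vector $x \in \{0,1,\dots,d\}^n$ with $Ax \ge b$.
Its solution graph has these vectors as vertices, and two of them are adjacent when they differ in one coordinate only.
The matrix $A$ is called universally connected if this graph is connected for every choice of $b$.

Kimura and Suzuki~\cite{KS21} showed that a matrix with a so-called elimination ordering is universally connected.
Shigenobu and Kamiyama~\cite{SK23} showed that the converse holds when $m \le 3$ or $n \le 2$, and fails for all other dimensions.
In~\cite{SK25}, they introduced forbidden patterns and proved that a universally connected matrix contains none.
They proved the reverse implication when $m \le 3$, $n \le 2$, or $(m,n)=(4,3)$, and asked whether it always holds.

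The aim of this paper is to show that this question is the lowest case of a characterization that holds in every degree and does not need linearity.
We fill in each product set of solutions with a product of simplices, and call the result the solution complex.
The solution graph is connected exactly when the reduced homology of this complex vanishes in degree $0$.
First, for every $k \ge 0$, we prove that the reduced homology in degree $k$ vanishes for all $b$ if and only if $A$ has no $k$-pattern, that is, no $r \ge 1$ rows on which $r+k$ columns take both signs (Theorem~\ref{thm:matrix}).
A $0$-pattern exists if and only if a forbidden pattern exists.
Thus, the case $k=0$ contains both theorems of~\cite{SK25} and removes the restriction on the dimensions.

Next, we replace $Ax$ by an arbitrary sum $f_1(x_1)+\dots+f_n(x_n)$ of vector-valued functions on finite sets.
For each variable and each set of rows, we define a conflict degree, which is computed from that variable alone.
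We prove that the same characterization holds over any field, with the sum of the conflict degrees in place of the number of columns taking both signs (Theorem~\ref{thm:separable}).
Already for $k=0$, this covers connectedness questions outside the setting of~\cite{SK25}, such as those for non-monotone constraints and for steps that change a whole block of variables.
We then strengthen the cases $k=0,1$ from homology to contractibility (Theorem~\ref{thm:homotopy}), and we study the complexity of testing the conditions (Theorem~\ref{thm:complexity}).
The key step is to split one inequality into two.
It shows that vanishing in one degree, for all right-hand sides, implies vanishing in all higher degrees.

Solution graphs are the basic objects of reconfiguration~\cite{GKMP09,IDHPSUU11}, and the solution complex describes how different reconfiguration sequences are related.
If it is contractible, then any two sequences with the same ends can be turned into each other, through feasible sequences, by swapping consecutive steps on different variables and by merging, splitting, inserting or cancelling steps on one variable.
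In the Boolean case, this complex was studied by Schnider and Weber~\cite{SW23}.
They proved that its homology vanishes in positive degrees for 2-SAT, Horn and dual Horn formulas.
We borrow their method of passing from unions of constraints to intersections (Lemma~\ref{lem:MV}), and Example~\ref{ex:horn} recovers these three results.
Matrices without a $0$-pattern are the transposes of dominating matrices.
Fischer, Morris and Shapiro gave a decomposition theorem~\cite{FMS97} and a polynomial-time recognition algorithm~\cite{FMS98} for mixed dominating matrices.

Two further ideas come from commutative algebra.
For integer data, the chain complexes of the solution complexes are the graded pieces of a tensor product of cellular resolutions of monomial ideals (see~\cite{BS98}), and conflict degrees are projective dimensions of localizations of these ideals.
In this language, Lemma~\ref{lem:top} is the counterpart of Jorgensen's formula for the last nonzero Tor module~\cite{J99}.
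Lemma~\ref{lem:rigid} is the counterpart of Auslander's theorems on rigidity of Tor and torsion-free tensor products~\cite{A61} (see~\cite{BCH26} for several factors), and our splitting imitates reduction to the diagonal.
We do not claim these algebraic principles as new.
Our proofs do not invoke them, and work directly with real data and with the complexes themselves.

\section{Preliminaries}

We write $[n] := \{1,\dots,n\}$, and we compare vectors coordinatewise.
The positive integer $d$ is arbitrary, and $D := \{0,1,\dots,d\}$.

\begin{definition}[Separable system]
Let $D_1,\dots,D_n$ be nonempty finite sets, and let $f_{ij} \colon D_j \to \R$ be a function for each $i \in [m]$ and $j \in [n]$.
The map $f \colon D_1 \times \dots \times D_n \to \R^m$ given by $f(x)_i := \sum_{j \in [n]} f_{ij}(x_j)$ is called a separable map with $m$ rows.
For $b \in \R^m$, let $R(f,b)$ be the set of all $x$ with $f(x) \ge b$.
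\end{definition}

A matrix $A=(a_{ij})$ is identified with the separable map given by $D_j = D$ and $f_{ij}(x) = a_{ij}x$.

\begin{definition}[Solution graph]
The graph $G(f,b)$ has the vertex set $R(f,b)$, and two vertices are adjacent if they differ in exactly one coordinate.
The map $f$ is universally connected if $G(f,b)$ is connected for all $b \in \R^m$.
The empty graph counts as connected.
\end{definition}

\begin{example}
Partition the columns of a matrix $A$ into blocks $J_1,\dots,J_r$, and regard the variables in $J_t$ as one variable with the domain $D^{J_t}$.
Then $x \mapsto Ax$ is a separable map in $r$ variables.
An edge of its solution graph may change any number of the original variables within one block.
\end{example}

Next, we define the solution complex.
Let $Q$ be the product of the simplices with the vertex sets $D_1,\dots,D_n$.
The nonempty faces of this polytope are called cells.
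We identify a cell with its vertex set $\sigma = \sigma_1 \times \dots \times \sigma_n$, where $\emptyset \ne \sigma_j \subseteq D_j$.

\begin{definition}[Solution complex]
The solution complex $K(f,b)$ is the subcomplex of $Q$ formed by the cells contained in $R(f,b)$.
\end{definition}

The $1$-skeleton of $K(f,b)$ is $G(f,b)$.
A cell $\sigma$ belongs to $K(f,b)$ if and only if $f(\sigma) \ge b$, where
\begin{equation}\label{eq:min}
f(\sigma)_i := \min_{x \in \sigma} f(x)_i = \sum_{j \in [n]} \min_{y \in \sigma_j} f_{ij}(y).
\end{equation}

We fix an arbitrary field $\F$.
Homology has coefficients in $\F$ unless we indicate otherwise, and $\rH$ denotes reduced homology; see~\cite{H02}.
We use the convention that $\rH_{-1}(\emptyset) = \F$ and $\rH_q(\emptyset)=0$ for $q \ge 0$.
Then the reduced Mayer--Vietoris sequence is exact for any two subcomplexes.

\begin{definition}[$k$-vanishing]
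Let $k \ge 0$.
A separable map $f$ is $k$-vanishing if $\rH_k(K(f,b)) = 0$ for all $b \in \R^m$.
\end{definition}

Thus, $0$-vanishing is the same as universally connected.
We now define the obstructions for matrices.
The first definition is from~\cite{SK25}.

\begin{definition}[Forbidden pattern]
A forbidden pattern in $A$ consists of distinct rows $i_1,\dots,i_r$ and distinct columns $j_1,\dots,j_r$, where $r \ge 2$, with the following property.
Among these rows, each column $j_t$ is nonzero exactly at $i_t$ and $i_{t+1}$, and these two entries have opposite signs.
Here $i_{r+1} := i_1$.
\end{definition}

\begin{definition}[$k$-pattern]
A column $j$ of $A$ is mixed on $I \subseteq [m]$ if $a_{ij} > 0 > a_{i'j}$ for some $i,i' \in I$.
For $k \ge 0$, a $k$-pattern in $A$ is a pair $(I,J)$ with $\emptyset \ne I \subseteq [m]$ and $J \subseteq [n]$ such that $|J| = |I|+k$ and every column in $J$ is mixed on $I$.
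\end{definition}

\begin{example}
The matrix with the rows $(1,1,1)$ and $(-1,-1,-1)$ has a $1$-pattern.
For $d=1$ and $b=(1,-2)$, its solution complex is a cycle of length six, which has nonzero homology in degree $1$.
\end{example}

For a separable map, we need a substitute for mixed columns.
For nonempty sets $I \subseteq [m]$ and $S \subseteq D_j$, put
\[
f_j^I(S) := \Bigl( \min_{y \in S} f_{ij}(y) \Bigr)_{i \in I} \in \R^I .
\]

\begin{definition}[Conflict degree]
For $c \in \R^I$, let $C_j(I,c)$ be the relative chain complex, over $\F$, of the pair of simplicial complexes
\[
\{ S : f_j^I(S) \ge c \} \ \supseteq \ \{ S : f_j^I(S) \ge c,\ f_j^I(S) \ne c \}.
\]
Its basis consists of the nonempty sets $S \subseteq D_j$ with $f_j^I(S) = c$, and $S$ has degree $|S|-1$.
The conflict degree $p_j(I)$ is the largest $q$ such that $H_q(C_j(I,c)) \ne 0$ for some $c$.
We put $p(I) := \sum_{j \in [n]} p_j(I)$.
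\end{definition}

If $c$ is maximal among the vectors $f_j^I(\{y\})$, then $C_j(I,c)$ is the chain complex of a simplex.
Hence $p_j(I)$ is a well-defined nonnegative integer.

Our results are the following four theorems.

\begin{theorem}\label{thm:matrix}
Let $A$ be a real $m \times n$ matrix, and let $k \ge 0$.
The following are equivalent.
\begin{enumerate}[{\rm (i)}]
\item $\rH_k(K(A,b);\Z) = 0$ for all $b \in \R^m$.
\item $\rH_q(K(A,b);\Z) = 0$ for all $b \in \R^m$ and all $q \ge k$.
\item $A$ has no $k$-pattern.
\end{enumerate}
In particular, $A$ is universally connected if and only if it has no forbidden pattern.
\end{theorem}

\begin{theorem}\label{thm:separable}
Let $f$ be a separable map, and let $k \ge 0$.
Over the field $\F$, the following are equivalent.
\begin{enumerate}[{\rm (i)}]
\item $f$ is $k$-vanishing.
\item $f$ is $q$-vanishing for all $q \ge k$.
\item $p(I) < |I|+k$ for all nonempty $I \subseteq [m]$.
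\end{enumerate}
In particular, $f$ is universally connected if and only if $p(I) < |I|$ for all nonempty $I \subseteq [m]$.
\end{theorem}

\begin{theorem}\label{thm:homotopy}
Let $f$ be a separable map.
If $f$ is $1$-vanishing, then every connected component of every $K(f,b)$ is contractible.
If $f$ is universally connected, then every nonempty $K(f,b)$ is contractible.
\end{theorem}

\begin{theorem}\label{thm:complexity}
For rational input, the following statements hold.
\begin{enumerate}[{\rm (i)}]
\item For each fixed $k$, the conditions of Theorem~\ref{thm:matrix} can be tested in polynomial time.
\item If $k$ is part of the input, then testing them is coNP-complete.
\item For each fixed $m$, universal connectedness of a separable map, given by the tables of the functions $f_{ij}$, can be tested in polynomial time.
\end{enumerate}
\end{theorem}

\begin{example}\label{ex:horn}
Suppose that every row of $A$ has at most two nonzero entries, or that every row has at most one positive entry, or that every row has at most one negative entry.
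Counting entries shows that at most $|I|$ columns are mixed on any set $I$.
Thus $A$ has no $1$-pattern, and all components of all $K(A,b)$ are contractible.
For $d=1$, these classes include 2-SAT, Horn and dual Horn formulas.
\end{example}

\section{Proof of Theorem~\ref{thm:matrix}}\label{sec:matrix}

We deduce Theorem~\ref{thm:matrix} from Theorem~\ref{thm:separable}, which is proved independently in Section~\ref{sec:separable}.
Two lemmas are needed.

\begin{lemma}\label{lem:linear}
For a matrix $A$ and any field, $p_j(I) = 1$ if the column $j$ is mixed on $I$, and $p_j(I)=0$ otherwise.
\end{lemma}
\begin{proof}
Suppose that the basis of $C_j(I,c)$ has the form $\{B \cup T : T \subseteq W\}$ for disjoint sets $B \ne \emptyset$ and $W$.
Up to a shift of degrees, $C_j(I,c)$ is then isomorphic to the augmented chain complex of the simplex on $W$.
So it is exact if $W \ne \emptyset$, and it has a single generator, of degree $|B|-1$, if $W = \emptyset$.

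If the column $j$ is zero on $I$, then the only nonzero $C_j(I,c)$ is the chain complex of the simplex on $D$, and $p_j(I)=0$.
If the column is nonnegative and nonzero on $I$, then $f_j^I(S)$ and $\min S$ determine each other.
Every nonzero $C_j(I,c)$ then has the above form with $B=\{u\}$ and $W = \{u+1,\dots,d\}$, so $p_j(I)=0$.
The nonpositive case is the same, with $\max S$ in place of $\min S$.

If the column is mixed on $I$, then $f_j^I(S)$ and $(\min S,\max S)$ determine each other.
Now $B=\{u,v\}$ with $u \le v$, and $W = \{u+1,\dots,v-1\}$.
Homology occurs only in degree $0$, when $v=u$, and in degree $1$, when $v=u+1$.
The latter case occurs because $d \ge 1$.
\end{proof}

A \emph{selection} for a set $J$ of columns chooses, for each $j \in J$, one row where the column $j$ is positive and one row where it is negative.
We view it as a loopless multigraph in which $j$ is an edge joining these two rows.

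\begin{lemma}\label{lem:zero}
A matrix has a $0$-pattern if and only if it has a forbidden pattern.
\end{lemma}
\begin{proof}
The rows and columns of a forbidden pattern form a $0$-pattern.
Conversely, let $(I,J)$ be a $0$-pattern with $|I|$ minimum.
Consider any selection for $J$ that uses only rows in $I$.
It has $|I|$ edges on the vertex set $I$, so it contains a cycle, possibly of length two.
The vertices and edges of this cycle form a $0$-pattern.
By minimality, every such selection is therefore a single cycle through all of $I$.

Fix one of them.
If some $j \in J$ had a third nonzero entry in the rows $I$, we could move the end of $j$ with the same sign to that row.
The new selection would have a vertex of degree one, which is impossible.
Hence, listing $I$ and $J$ along the cycle gives a forbidden pattern.
\end{proof}

By Lemma~\ref{lem:linear}, over every field, $p(I)$ is the number of columns that are mixed on $I$.
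Hence the conditions (iii) of Theorems~\ref{thm:matrix} and~\ref{thm:separable} coincide.
If (i) holds, then $A$ is $k$-vanishing over $\mathbb{Q}$, and Theorem~\ref{thm:separable} gives (iii).

Assume (iii), and let $q \ge k$.
By Theorem~\ref{thm:separable}, $\rH_q(K(A,b);\F) = 0$ for every field $\F$.
The universal coefficient theorem gives $\rH_q(K(A,b);\Z) \otimes \F = 0$ for every field $\F$.
A finitely generated abelian group with this property is zero, so (ii) holds.
Clearly (ii) implies (i).
The last assertion follows from the case $k=0$ and Lemma~\ref{lem:zero}.
This proves Theorem~\ref{thm:matrix}.

\section{Proof of Theorem~\ref{thm:separable}}\label{sec:separable}

Define
\[
\kappa := \max \{ p(I) - |I| : \emptyset \ne I \subseteq [m] \}.
\]
The first lemma below locates the highest degree in which homology can occur.
The second shows that no lower degree is skipped.

\begin{lemma}\label{lem:top}
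The map $f$ is $k$-vanishing for every $k \ge 0$ with $k > \kappa$.
If $\kappa \ge 0$, then $f$ is not $\kappa$-vanishing.
\end{lemma}

\begin{lemma}\label{lem:rigid}
For every $k \ge 0$, a $k$-vanishing separable map is $(k+1)$-vanishing.
\end{lemma}

Condition (iii) says that $\kappa < k$, so it is equivalent to (ii) by Lemma~\ref{lem:top}.
Conditions (i) and (ii) are equivalent by Lemma~\ref{lem:rigid}.
Thus, it remains to prove these two lemmas.

\subsection{Proof of Lemma~\ref{lem:top}}

For subcomplexes $L_i$ of $Q$ and a set $I$ of indices, we write $L_I := \bigcup_{i \in I} L_i$.
We begin with a standard consequence of the Mayer--Vietoris sequence; compare~\cite[Section~3]{SW23}.

\begin{lemma}\label{lem:MV}
Let $L_1,\dots,L_r$ be subcomplexes of $Q$, and let $k \ge 0$.
Suppose that $\rH_q(L_I) = 0$ for all nonempty proper subsets $I$ of $[r]$ and all $q \ge k+|I|-1$.
Then
\[
\rH_q(L_1 \cap \dots \cap L_r) \cong \rH_{q+r-1}(L_{[r]}) \qquad \text{for all } q \ge k.
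\]
\end{lemma}
\begin{proof}
We use induction on $r$, for all $k$ at once.
The case $r=1$ is trivial.
For $r \ge 2$, let $P$ be the intersection of all $L_i$ with $i \ne r$, and let $P'$ be the intersection of all $L_i$ with $i \ne r-1$.
By induction, $\rH_q(P) \cong \rH_{q+r-2}(L_{[r-1]}) = 0$ for all $q \ge k$, and likewise $\rH_q(P')=0$.
The Mayer--Vietoris sequence gives
\[
\rH_q(P \cap P') \cong \rH_{q+1}(P \cup P') \qquad \text{for all } q \ge k.
\]
Now $P \cup P'$ is the intersection of the $r-1$ complexes $L_1,\dots,L_{r-2},L_{r-1} \cup L_r$.
A union of $s$ of them, where $1 \le s < r-1$, equals $L_I$ for a proper subset $I$ with $|I| \le s+1$.
Its reduced homology therefore vanishes in all degrees at least $k+s = (k+1)+s-1$.
So the induction hypothesis applies with $k+1$, and it yields $\rH_{q+1}(P \cup P') \cong \rH_{q+r-1}(L_{[r]})$.
\end{proof}

From now on, given $b \in \R^m$, let $L_i$ be the subcomplex of the cells $\sigma$ with $f(\sigma)_i \ge b_i$.
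Then $K(f,b) = L_1 \cap \dots \cap L_m$.

\begin{lemma}\label{lem:union}
Let $I$ be a nonempty subset of $[m]$.
\begin{enumerate}[{\rm (i)}]
\item For every $b$ and every $q \ge p(I)$, we have $\rH_q(L_I) = 0$.
\item The numbers $b_i$, $i \in I$, can be chosen so that $\rH_{p(I)-1}(L_I) \ne 0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $Q$ is contractible, $\rH_q(L_I) \cong H_{q+1}(Q,L_I)$ for all $q \ge -1$.

Define the type of a cell $\sigma$ as the tuple $(f_1^I(\sigma_1),\dots,f_n^I(\sigma_n))$, and define the weight of a type as the sum of all its $n|I|$ entries.
By~\eqref{eq:min}, a cell of type $(c_1,\dots,c_n)$ lies outside $L_I$ if and only if $(c_1+\dots+c_n)_i < b_i$ for all $i \in I$.
Passing to a face cannot decrease any entry of the type.
So a face of a cell has either the same type or a type of strictly larger weight.

List the types of the cells outside $L_I$ as $c^1,\dots,c^N$ in non-increasing order of weight.
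Put $W_0 := L_I$, and obtain $W_t$ from $W_{t-1}$ by adding all cells of type $c^t$.
By the previous paragraph, each $W_t$ is a subcomplex, and $W_N = Q$.
The cells of type $c^t$ are exactly the products of basis elements of the complexes $C_j(I,c^t_j)$, and their faces of other types lie in $W_{t-1}$.
Hence the cellular chain complex of $(W_t,W_{t-1})$ is
\begin{equation}\label{eq:tensor}
C_1(I,c^t_1) \otimes \dots \otimes C_n(I,c^t_n).
\end{equation}
By the K\"unneth formula, its homology vanishes in all degrees above $p(I)$.
The exact sequences of the triples $(Q,W_t,W_{t-1})$ give, by downward induction on $t$,
\begin{equation}\label{eq:relative}
H_q(Q,W_t) = 0 \qquad \text{for all } q > p(I) \text{ and } 0 \le t \le N.
\end{equation}
The case $t=0$ proves (i).

For (ii), choose $c_j$ with $H_{p_j(I)}(C_j(I,c_j)) \ne 0$ for each $j \in [n]$.
Then $c := (c_1,\dots,c_n)$ is the type of some cell.
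For $i \in I$, choose $b_i > (c_1+\dots+c_n)_i$ so that no value $f(\sigma)_i$ lies strictly between these two numbers.
A cell of type $c'$ then lies outside $L_I$ if and only if $\sum_j c'_j \le \sum_j c_j$.
So $c$ has maximum weight among the types outside $L_I$, and we may take $c^1 = c$.
By~\eqref{eq:tensor} and the K\"unneth formula over $\F$, we have $H_{p(I)}(W_1,L_I) \ne 0$.
In the exact sequence
\[
H_{p(I)+1}(Q,W_1) \to H_{p(I)}(W_1,L_I) \to H_{p(I)}(Q,L_I),
\]
the first term is zero by~\eqref{eq:relative}.
Thus the last term is nonzero, which proves (ii).
\end{proof}

We now prove Lemma~\ref{lem:top}.
Let $k \ge 0$ and $k > \kappa$.
Then $p(I) \le k+|I|-1$ for all nonempty $I$.
By Lemmas~\ref{lem:MV} and~\ref{lem:union}(i), for every $b$ we have
\[
\rH_k(K(f,b)) \cong \rH_{k+m-1}(L_{[m]}) = 0.
\]

Next, assume that $\kappa \ge 0$.
Let $I$ be an inclusion-wise minimal nonempty set with $p(I) = |I|+\kappa$.
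For $i \in I$, choose $b_i$ as in Lemma~\ref{lem:union}(ii).
For $i \notin I$, put $b_i := \min_x f(x)_i$, so that $L_i = Q$.
Every nonempty proper subset $I'$ of $I$ satisfies $p(I') \le \kappa+|I'|-1$.
By Lemma~\ref{lem:union}(i), we can apply Lemma~\ref{lem:MV} to the family $(L_i)_{i \in I}$ with $k=\kappa$.
We obtain
\[
\rH_\kappa(K(f,b)) \cong \rH_{\kappa+|I|-1}(L_I) = \rH_{p(I)-1}(L_I) \ne 0.
\]
This proves Lemma~\ref{lem:top}.

\subsection{Proof of Lemma~\ref{lem:rigid}}\label{sec:split}

Let $s_i$ be the number of indices $j$ for which $f_{ij}$ is not identically zero, and define
\[
w(f) := \sum_{i \in [m]} \max\{s_i-1,0\}.
\]
If $w(f)=0$, then each inequality involves at most one variable.
In this case, every $K(f,b)$ is empty or a face of $Q$, and so it is empty or contractible.

Suppose that $w(f)>0$.
After renumbering, $s_m \ge 2$ and $f_{m1}$ is not identically zero.
We split the last row into two.
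That is, we define a separable map $g$ with $m+1$ rows, on the same domain, by
\[
g(x)_i := f(x)_i \quad (i<m), \qquad
g(x)_m := f_{m1}(x_1), \qquad
g(x)_{m+1} := \sum_{j=2}^n f_{mj}(x_j).
\]
Then $w(g) = w(f)-1$.
By~\eqref{eq:min}, every cell $\sigma$ satisfies
\begin{equation}\label{eq:add}
f(\sigma)_m = g(\sigma)_m + g(\sigma)_{m+1}.
\end{equation}

Let $v_1 < \dots < v_N$ be the values of $f_{m1}$.
Given $b \in \R^m$, define
\begin{align*}
K_t &:= K\bigl(g,(b_1,\dots,b_{m-1},\,v_t,\,b_m-v_t)\bigr) && (1 \le t \le N),\\
M_t &:= K\bigl(g,(b_1,\dots,b_{m-1},\,v_{t+1},\,b_m-v_t)\bigr) = K_t \cap K_{t+1} && (1 \le t < N).
\end{align*}
Put $M_0 := M_N := \emptyset$, and write $K_{\le t} := \bigcup_{s \le t} K_s$ and $K_{>t} := \bigcup_{s>t} K_s$.
For every cell $\sigma$, the number $g(\sigma)_m$ is one of $v_1,\dots,v_N$.
Hence~\eqref{eq:add} gives $K(f,b) = K_{\le N}$.
If $s \le t < u$, then a cell $\sigma$ of $K_s \cap K_u$ satisfies $g(\sigma)_m \ge v_u \ge v_{t+1}$ and $g(\sigma)_{m+1} \ge b_m-v_s \ge b_m - v_t$.
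So it belongs to $M_t$.
Therefore
\begin{equation}\label{eq:glue}
K_{\le t} \cap K_{t+1} = M_t \quad (0 \le t<N), \qquad
K_{\le t} \cap K_{>t} = M_t \quad (0 \le t \le N).
\end{equation}

\begin{lemma}\label{lem:split}
Let $k \ge 0$.
If $f$ is $k$-vanishing, then $g$ is $k$-vanishing.
\end{lemma}
\begin{proof}
Suppose that $g$ is not $k$-vanishing.
Among the vectors $b' \in \R^{m+1}$ with $\rH_k(K(g,b')) \ne 0$, choose one for which $R(g,b')$ is inclusion-wise minimal.
This set is nonempty because $k \ge 0$.
Replacing each $b'_i$ by the minimum of $g(x)_i$ over $x \in R(g,b')$ does not change $R(g,b')$.
So we may assume that each of the $m+1$ inequalities is tight at some solution.
In particular, $b'_m = v_t$ for some $t$.

Put $b := (b'_1,\dots,b'_{m-1},b'_m+b'_{m+1})$.
For this $b$, we have $K_t = K(g,b')$.
If $t<N$, then $M_t$ arises from $K_t$ by strictly increasing the $m$th right-hand side.
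If $t>1$, then $M_{t-1}$ arises from $K_t$ by strictly increasing the last right-hand side.
Each of these changes removes a solution, by tightness.
The minimality of $R(g,b')$ thus gives
\[
\rH_k(M_{t-1}) = \rH_k(M_t) = 0,
\]
and this also holds for the empty complexes $M_0$ and $M_N$.
By~\eqref{eq:glue} and the Mayer--Vietoris sequences of $K_{\le t-1} \cup K_t$ and $K_{\le t} \cup K_{>t}$, both maps in
\[
\rH_k(K_t) \to \rH_k(K_{\le t}) \to \rH_k(K(f,b))
\]
are injective.
Hence $f$ is not $k$-vanishing.
\end{proof}

We prove Lemma~\ref{lem:rigid} by induction on $w(f)$, for all numbers of rows at once.
The case $w(f)=0$ was treated above.
Let $w(f)>0$, and let $f$ be $k$-vanishing.
Then $g$ is $k$-vanishing by Lemma~\ref{lem:split}, and so it is $(k+1)$-vanishing by induction.
Fix $b \in \R^m$.
For $1 \le t<N$, by~\eqref{eq:glue} we have the exact sequence
\[
\rH_{k+1}(K_{\le t}) \oplus \rH_{k+1}(K_{t+1}) \to \rH_{k+1}(K_{\le t+1}) \to \rH_k(M_t).
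\]
All $K_t$ and $M_t$ are solution complexes of $g$, so their reduced homology vanishes in degrees $k$ and $k+1$.
Induction on $t$ gives $\rH_{k+1}(K_{\le t})=0$ for all $t$.
The case $t=N$ proves Lemma~\ref{lem:rigid}, and Theorem~\ref{thm:separable} follows.

\section{Proof of Theorem~\ref{thm:homotopy}}

We keep the notation of Section~\ref{sec:split}, and prove the first assertion by induction on $w(f)$.
It is clear if $w(f)=0$.
Let $w(f)>0$, let $f$ be $1$-vanishing, and fix $b$.
By Lemma~\ref{lem:split}, $g$ is $1$-vanishing.
By induction, all components of all $K_t$ and $M_t$ are contractible.

Form a space $X$ from the disjoint union of $K_1,\dots,K_N$ by attaching, for each $1 \le t<N$, the cylinder $M_t \times [0,1]$ to $K_t$ at one end and to $K_{t+1}$ at the other.
A union of two subcomplexes is homotopy equivalent to the double mapping cylinder over their intersection.
Applying this successively with~\eqref{eq:glue} shows that $X$ is homotopy equivalent to $K(f,b)$.

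Now replace every component of every $K_t$ and $M_t$ by a point.
These replacements are homotopy equivalences that commute with the attaching maps, so they preserve the homotopy type of $X$~\cite[Proposition~4G.1]{H02}.
The result is a multigraph, with a vertex for each component of each $K_t$ and an edge for each component of each $M_t$.
Since $\rH_1(K(f,b))=0$, this multigraph is a forest.
Hence every component of $K(f,b)$ is contractible.

If $f$ is universally connected, then it is $1$-vanishing by Lemma~\ref{lem:rigid}.
So the second assertion follows from the first.

\section{Proof of Theorem~\ref{thm:complexity}}

First, we prove (i).
Call a selection for a nonempty set $J$ \emph{good} if every row that it uses has degree at least two, and $|J|$ exceeds the number of used rows by exactly $k$.
A good selection gives a $k$-pattern.
Conversely, take a $k$-pattern $(I,J)$ with $|I|$ minimum, and take a selection for $J$ within $I$.
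We have $|I| \ge 2$, since some column is mixed on $I$.
If a row of $I$ had degree at most one, we could delete it together with its edge, or with an arbitrary edge if it has none.
This would leave a smaller $k$-pattern.
So the selection is good.

It therefore suffices to search for a good selection.
For each $h \in \Z_{\ge 0}^m$ with $\sum_i h_i = 2k$ and each $j_0 \in [n]$, construct the following graph.
\begin{itemize}
\item Each row $i$ has $2+h_i$ copies. If $h_i=0$, then its two copies are adjacent.
\item Each column $j$ has two vertices $j^+$ and $j^-$. They are adjacent if $j \ne j_0$.
\item The vertex $j^+$ is adjacent to all copies of the rows $i$ with $a_{ij}>0$, and $j^-$ is adjacent to all copies of the rows $i$ with $a_{ij}<0$.
\end{itemize}
Given a perfect matching, let $J$ be the set of columns $j$ for which $j^+$ is not matched to $j^-$.
Then $j_0 \in J$, and the matching defines a selection for $J$.
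Every used row $i$ has degree $2+h_i$, and every row with $h_i>0$ is used.
Summing the degrees shows that the selection is good.
Conversely, a good selection gives a perfect matching if we take $j_0 \in J$, let $h_i$ be the degree of $i$ minus two for the used rows, and let $h_i=0$ for the other rows.
There are at most $nm^{2k}$ graphs, and each can be tested for a perfect matching in polynomial time~\cite{E65}.

Next, we prove (ii).
A $k$-pattern certifies a negative answer, so the problem is in coNP.
For hardness, we use the NP-complete set cover problem~\cite{K72}.
We are given sets $E_1,\dots,E_m$ with union $[n]$ and an integer $r$ with $1 \le r<n$, and we ask whether at most $r$ of the sets cover $[n]$.
Let the rows of $A$ be the incidence vectors of these sets together with $(-1,\dots,-1)$, and put $k := n-r-1$.
Every $k$-pattern uses the last row.
So a $k$-pattern exists if and only if some $I \subseteq [m]$ satisfies
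\[
\Bigl| \bigcup_{i \in I} E_i \Bigr| \ge |I|+n-r.
\]
A cover of size at most $r$ satisfies this inequality.
Conversely, such a set $I$ leaves at most $r-|I|$ elements uncovered, and adding one set for each of them gives a cover of size at most $r$.

Finally, we prove (iii).
Let $\F$ be the field with two elements.
For each $j$, the one-variable map $y \mapsto (f_{ij}(y))_{i \in [m]}$ is universally connected, since its solution graphs are complete.
Theorem~\ref{thm:separable} gives $p_j(I) \le |I|-1 \le m-1$.
So $p_j(I)$ is determined by the parts of the complexes $C_j(I,c)$ of degree at most $m$.
These parts involve only the subsets of $D_j$ with at most $m+1$ elements.
For fixed $m$, Gaussian elimination therefore computes all $p_j(I)$ in polynomial time.
It remains to check the $2^m-1$ inequalities $p(I)<|I|$.

\section{Conclusion}

For every degree $k$, we have characterized the matrices and the separable maps over finite domains whose solution complexes have no reduced homology in degree $k$ for any right-hand side.
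The forbidden patterns of Shigenobu and Kamiyama~\cite{SK25} account for the case of matrices in degree $0$.
Our results on homotopy type are limited to $k \le 1$.
We do not know whether, for $k \ge 2$, every solution complex of a matrix without a $k$-pattern is homotopy equivalent to a complex of dimension less than $k$.
We also leave open the complexity of testing universal connectedness of separable maps when the number of rows is not fixed.

\begin{thebibliography}{99}

\bibitem{A61}
M.~Auslander.
Modules over unramified regular local rings.
\emph{Illinois Journal of Mathematics}, 5:631--647, 1961.

\bibitem{BCH26}
A.~Banerjee, M.~Chardin, and R.~Holanda.
Multiple Tor modules: rigidity and Mayer--Vietoris spectral sequences.
arXiv:2604.20646, 2026.

\bibitem{BS98}
D.~Bayer and B.~Sturmfels.
Cellular resolutions of monomial modules.
\emph{Journal f\"ur die reine und angewandte Mathematik}, 502:123--140, 1998.

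\bibitem{E65}
J.~Edmonds.
Paths, trees, and flowers.
\emph{Canadian Journal of Mathematics}, 17:449--467, 1965.

\bibitem{FMS97}
K.~G. Fischer, W.~Morris, and J.~Shapiro.
Affine semigroup rings that are complete intersections.
\emph{Proceedings of the American Mathematical Society}, 125:3137--3145, 1997.

\bibitem{FMS98}
K.~G. Fischer, W.~Morris, and J.~Shapiro.
Mixed dominating matrices.
\emph{Linear Algebra and its Applications}, 270:191--214, 1998.

\bibitem{GKMP09}
P.~Gopalan, P.~G. Kolaitis, E.~Maneva, and C.~H. Papadimitriou.
The connectivity of Boolean satisfiability: computational and structural dichotomies.
\emph{SIAM Journal on Computing}, 38(6):2330--2355, 2009.

\bibitem{H02}
A.~Hatcher.
\emph{Algebraic Topology}.
Cambridge University Press, 2002.

\bibitem{IDHPSUU11}
T.~Ito, E.~D. Demaine, N.~J.~A. Harvey, C.~H. Papadimitriou, M.~Sideri, R.~Uehara, and Y.~Uno.
On the complexity of reconfiguration problems.
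\emph{Theoretical Computer Science}, 412(12--14):1054--1065, 2011.

\bibitem{J99}
D.~A. Jorgensen.
A generalization of the Auslander--Buchsbaum formula.
\emph{Journal of Pure and Applied Algebra}, 144(2):145--155, 1999.

\bibitem{K72}
R.~M. Karp.
Reducibility among combinatorial problems.
In \emph{Complexity of Computer Computations}, pages 85--103. Plenum Press, 1972.

\bibitem{KS21}
K.~Kimura and A.~Suzuki.
Trichotomy for the reconfiguration problem of integer linear systems.
\emph{Theoretical Computer Science}, 856:88--109, 2021.

\bibitem{SW23}
P.~Schnider and S.~Weber.
A topological version of Schaefer's dichotomy theorem.
arXiv:2307.03446, 2023.

\bibitem{SK23}
T.~Shigenobu and N.~Kamiyama.
On connectedness of solutions to integer linear systems.
In \emph{Proceedings of COCOA 2023}, LNCS 14461, pages 421--433, 2023.
Full version: arXiv:2411.19516.

\bibitem{SK25}
T.~Shigenobu and N.~Kamiyama.
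A necessary condition for connectedness of solutions to integer linear systems.
arXiv:2505.12930, 2025.

\end{thebibliography}

\end{document}
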